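# On the Stability Limit of Event-Based Sensor Scheduling for Multiple Processes over Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of independent unstable Gauss–Markov processes whose sensors contend for lossy channels through a carrier-sensing priority queue. Sensing and feedback are error-free, and the estimator detects who transmits even when the packet is lost. We give a necessary and sufficient condition for some event-based schedule to keep the average mean squared error finite. It covers any number of processes, any dimensions, any sensing graph, and finite-state Markov fading observed with a delay of one slot. When all sensors hear each other, the best queue for this condition is found by sorting. If the losses are also memoryless, the condition becomes an explicit mixed-norm inequality. For memoryless losses we also find the exact condition when only the sensors detect the transmissions and may report them in their packets. In the two-sensor example of Han, Wu, Mo and Xie, an estimator that senses the carrier tolerates any common loss probability below $10/11$, against $1/4$ for time-based schedules.

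## I. Introduction

When several sensors share a wireless medium, a schedule decides which of them reports to the estimator. A time-based schedule ignores the measured values, and an event-based schedule uses them. If the processes are unstable and packets can be lost, the first question is whether any schedule keeps the estimation error finite. In this note we answer it for event-based schedules built on carrier sensing.

For one sensor with independent losses there is a critical loss probability [2]. If the sensor always sends its local estimate, the condition is $\varepsilon\rho(A)^2<1$, where $\varepsilon$ is the loss probability and $\rho(A)$ the spectral radius [3]. Data-rate theorems treat links of limited capacity [4]–[7]. For vector systems over random links, the necessary and the sufficient conditions in [5], [6] differ in general, because the link must be divided among the modes.

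For multiple processes, Liu et al. [8] found the exact stability condition over Markov fading channels for schedules that depend on packet ages and channel states. Han et al. [1] proposed an event-based architecture in which the sensors form a priority queue, sense the carrier, and yield the channel when their data are unimportant. Their channel is lossless, and they name other graphs and imperfect channels as future work. Ramesh et al. [9] gave sufficient stability conditions for event triggers under random access. Soleymani and Gündüz [10] studied a finite-horizon problem for two sources whose encoders share their information. In a one-shot problem, Vasconcelos and Martins [11] showed that an undecodable collision can itself be informative. To our knowledge, the exact stability limit of the architecture in [1] has not been determined.

The effect behind our results is that the outcome of contention survives the loss of the packet. During an outage it is the only source of information, and all affected processes compete for it. Throughout, sensing and feedback are error-free. The contributions are as follows.

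1. For an estimator that senses the carrier, we give an exact stability condition, boundary included, for any sensing graph and finite-state Markov fading observed one slot late (Theorem 1).
2. When all sensors hear each other, we find the queue and triggering probabilities that optimize this condition (Theorem 2). For memoryless losses we derive closed-form stability regions.
3. For memoryless losses, we give the exact condition when the estimator cannot tell loss from silence but the sensors detect, and may report, all transmissions (Theorem 3).

Several tools are borrowed. The converse builds on the entropy-power method of [4], [5]. The scheme adapts its allocation to the losses, as in [6], and reserves a few slots for magnitude information, as in [7]. It uses the exponential-weights potential of [12]. Mixed norms are from [13].

*Notations:* $\rho(\cdot)$ is the spectral radius, $|\cdot|_\infty$ the maximum norm, $x[j]$ the $j$th entry of $x$, and $\mathbf 1$ the all-ones vector. Vector inequalities are entrywise. For $X\in\mathbb R^d$ with finite second moment and differential entropy $h(X)$, the entropy power is $\mathsf N(X)=(2\pi e)^{-1}e^{2h(X)/d}$, or $0$ if $X$ has no density. We write $\mathsf N(X\mid\cdot)$ for the entropy power of a conditional law. We use two standard facts [14]: $\mathsf N(X)\le \operatorname{Tr}\operatorname{Cov}(X)/d$, and $\mathsf N(X+Y)\ge\mathsf N(X)+\mathsf N(Y)$ for independent $X,Y$.

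## II. Problem Setup

### A. System Model

Sensor $i\in\mathcal S=\{1,\dots,n\}$ observes
$$x_i(k+1)=A_ix_i(k)+\omega_i(k),\qquad y_i(k)=C_ix_i(k)+\nu_i(k).$$
All initial states and noises are independent zero-mean Gaussian vectors, with noise covariances $Q_i>0$ and $R_i>0$. Each pair $(A_i,C_i)$ is detectable and $\rho(A_i)\ge1$. Let $\lambda_{i1},\dots,\lambda_{id_i}$ be the eigenvalue moduli of $A_i$ that are at least $1$, with multiplicity, and let $\rho_{\max}=\max_i\rho(A_i)$.

The local Kalman estimate $\xi_i(k)$ has bounded error covariance and satisfies
$$\xi_i(k)=A_i\xi_i(k-1)+\delta_i(k),\qquad \xi_i(-1)=0,$$
where the $\delta_i(k)$ are independent zero-mean Gaussian vectors with bounded covariances.

### B. Carrier-Sensing Network

Each slot $k$ has three phases.

*Contention.* The sensors act in the order of a queue $q(k)$. Sensor $i$ takes an action $\gamma_i(k)\in\{0,\dots,m\}$, where $0$ means silence and other values select a channel. We call $\gamma=(\gamma_1,\dots,\gamma_n)$ the *pattern*. A directed sensing graph specifies who hears whom. The *view* $v_i(\gamma)$ lists the actions of those predecessors in the queue that sensor $i$ hears. For each queue and view, the protocol prescribes a nonempty set of admissible actions. The head of the queue always has at least two.

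*Transmission.* The channel has a state $z(k)$ in a finite set, known at the start of the slot. It may be the fading state of the previous slot. The next state and the set $D(k)\subseteq\{i:\gamma_i(k)\ne0\}$ of sensors whose packets are delivered are drawn from a kernel $K(z',D\mid z,\gamma)$, using fresh randomness. The marginal law of $z'$ does not depend on $\gamma$ and defines an irreducible chain. Losses may be correlated and may depend on interference. They are *memoryless* if there is only one state.

*Feedback.* The estimator learns $\gamma(k)$, $D(k)$, $z(k+1)$ and the delivered packets, and broadcasts them.

We say that sensing is *complete* if every sensor hears every other, and an action is admissible exactly when the actions so far extend to an element of a given set $\Gamma$ of feasible patterns. The protocol of [1] is the case where $\Gamma$ consists of the unit vectors. There the delivered packet reveals the pattern. Here the estimator obtains it by sensing the carrier, an assumption removed in Section V.

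### C. Scheduling Problem

Let $\mathcal F_k$ be the public information at the start of slot $k$, including a common random seed. A schedule $\theta$ chooses $q(k)$ from $\mathcal F_k$. The action and the real-vector packet of sensor $i$ are arbitrary measurable functions of $\mathcal F_k$, its view, its own measurements up to time $k$, and a private seed. With $\hat x_i(k)=\mathbb E[x_i(k)\mid\mathcal F_{k+1}]$, the cost is
$$J(\theta)=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\sum_{i\in\mathcal S}\mathbb E\|x_i(k)-\hat x_i(k)\|^2 .$$
The network is *stabilizable* if $J(\theta)<\infty$ for some $\theta$.

For a nonempty set $\mathcal B\subseteq\mathcal S$, define the outage kernel
$$K_{\mathcal B}(z'\mid z,\gamma)=\sum_{D:\,D\cap\mathcal B=\emptyset}K(z',D\mid z,\gamma).$$
For memoryless losses we write $K_{\mathcal B}(\gamma)$, and $\varepsilon(\mathcal B)$ denotes its minimum over the patterns admissible under some queue. The following lemma provides the benchmark.

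**Lemma 1.** *Let the losses be memoryless. Suppose an estimate of $x_i(k)$ uses no data obtained after the latest slot with a delivery from $\mathcal B$. Under any schedule, its average mean squared error is finite only if $\varepsilon(\mathcal B)\rho(A_i)^2<1$.*

*Proof.* Write $\varepsilon=\varepsilon(\mathcal B)$. Generate $D(k)$ from independent uniform variables $U(k)$ so that $U(k)\le\varepsilon$ forces $D(k)\cap\mathcal B=\emptyset$, whatever the pattern. Condition on all the $U$'s. If $U(k-j+1),\dots,U(k)$ are at most $\varepsilon$, where $j\le k$, then the estimate and $x_i(k-j)$ are jointly independent of $\omega_i(k-j),\dots,\omega_i(k-1)$. The conditional error is then at least $\sum_{l<j}\operatorname{Tr}[A_i^lQ_i(A_i^l)^\top]$. Averaging, the error at time $k$ is at least
$$\lambda_{\min}(Q_i)\sum_{l<k}\varepsilon^{l+1}\rho(A_i)^{2l},$$
which diverges if $\varepsilon\rho(A_i)^2\ge1$. ∎

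With $\mathcal B=\{i\}$, the lemma applies to the usual predictor
$$\hat x_i(k)=\begin{cases}\xi_i(k),&i\in D(k),\\ A_i\hat x_i(k-1),&\text{otherwise.}\end{cases}\tag{1}$$
This is the estimator of [1], and it is the optimal estimator for time-based schedules that send local estimates. So with memoryless losses, no trigger used with (1) can pass the limit $\varepsilon(\{i\})\rho(A_i)^2<1$.

## III. Stability Condition

A *rule* consists of a queue $q$ and, for each sensor and view, a probability vector $\beta_i(\cdot\mid v)$ on the admissible actions. Write $\beta_i[\gamma]=\beta_i(\gamma_i\mid v_i(\gamma))$, which is zero for an inadmissible action. A *policy* $\pi$ assigns a rule $(q^z,\beta^z)$ to each channel state $z$.

For nonempty $\mathcal B\subseteq\mathcal S$, let $\mathcal U(\mathcal B)$ be the simplex of probability vectors $u=(u_{ij})_{i\in\mathcal B,\,j\le d_i}$. Put
$$g(u)=\prod_{i,j}\lambda_{ij}^{2u_{ij}},\qquad r_i=2\max_j u_{ij}\ \ (i\in\mathcal B),\qquad r_i=0\ \ (i\notin\mathcal B).$$
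Define
$$M_\pi(z,z')=\sum_\gamma K_{\mathcal B}(z'\mid z,\gamma)\prod_{i\in\mathcal S}\beta_i^z[\gamma]^{1+r_i},\qquad
\Lambda(\mathcal B,u)=g(u)\min_\pi\rho(M_\pi).\tag{2}$$

Here $\mathcal B$ is a set of sensors in outage, and $g(u)$ is a weighted growth rate of their errors. In $\beta^{1+r}$, one factor $\beta$ is the probability of an action. The factor $\beta^{r}$ is the reduction of uncertainty when that action is observed.

We need three lemmas before the main result.

**Lemma 2.** *Fix $\mathcal B,u$ and let $\mu=\min_\pi\rho(M_\pi)$. There is a probability vector $W$ with $M_\pi W\ge\mu W$ for every $\pi$.*

*Proof.* Let $(\mathcal TW)(z)=\min_\pi(M_\pi W)(z)$. This map is continuous. One policy attains all the minima, since row $z$ depends only on the rule for $z$.

For $\eta>0$, apply Brouwer's theorem to the normalization of $\mathcal TW+\eta\mathbf 1$. It gives a probability vector $W_\eta>0$ and a number $\mu_\eta$ with $\mathcal TW_\eta+\eta\mathbf 1=\mu_\eta W_\eta$. The minimizing policy satisfies $M_\pi W_\eta\le\mu_\eta W_\eta$, so $\mu\le\rho(M_\pi)\le\mu_\eta$. Any limit point $W$ as $\eta\to0$ satisfies $\mathcal TW\ge\mu W$. ∎

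The next lemma limits what one action can reveal, even about several projections of a state at once.

**Lemma 3.** *Let $X_l\in\mathbb R^{b_l}$ be finitely many random vectors, each with a bounded density and a finite second moment. Let $w_l>0$ and $r=\sum_l2w_l/b_l$. Let $a$ be a finite-valued random variable with law $p$. On the support of $p$, put*
$$\phi(a)=\prod_l\big(\mathsf N(X_l\mid a)/\mathsf N(X_l)\big)^{w_l}.$$
*Then some probability vector $\beta$ on this support satisfies $p(a)\phi(a)\ge\beta(a)^{1+r}$.*

*Proof.* The mutual information between $X_l$ and $a$ is at most $-\sum p\log p$. Multiplying by $2w_l/b_l$ and summing gives $\sum p\log(\phi p^{-r})\ge0$. By Jensen's inequality,
$$\sum_a(p\phi)^{1/(1+r)}=\sum_ap\,(\phi p^{-r})^{1/(1+r)}\ge1.$$
Take $\beta$ proportional to $(p\phi)^{1/(1+r)}$. ∎

The last lemma locates private points using patterns alone. It must work without knowing in advance which sensors will be in outage.

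**Lemma 4.** *Suppose $\Lambda(\mathcal B,u)<1$ for all $\mathcal B,u$. There are an integer $L$ and a constant $c_0$ such that, for each $N$, some procedure of $NL$ slots has the following property.*

*Let sensor $i$ hold any point $\zeta_i\in[-1,1]^{d_i}$, and start from any channel state. Without using packet contents, the procedure produces public boxes containing the $\zeta_i$, with side lengths $\ell_{ij}$. If $\mathcal B_N$ is the set of sensors with no delivery during the procedure, then*
$$Z:=\max_{i\in\mathcal B_N,\;j}\lambda_{ij}^{NL}\ell_{ij}\quad\text{satisfies}\quad\mathbb EZ^2\le c_0(3/4)^N,$$
*where an empty maximum is zero.*

*Proof. Step 1: finitely many policies.* For each $(\mathcal B,u)$, some policy has $\rho(gM_\pi)<1$. Hence some power of $gM_\pi$ has all row sums below $1/4$. The same policy and power work in a neighborhood of $u$. Take a finite cover of the simplices, and let $L$ be a common multiple of the powers. We obtain finitely many policies such that, for each $(\mathcal B,u)$, one of them satisfies
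$$(g(u)M_\pi)^L\mathbf 1\le\tfrac14\mathbf 1.\tag{3}$$
Let $b$ be the least positive probability in these policies, and put $\bar\Delta=2L\log(\rho_{\max}/b)$.

*Step 2: the procedure.* First suppose that the points are independent and uniform on the cubes $[-2,2]^{d_i}$, which are the initial boxes. Run $N$ rounds of $L$ slots. At the start of round $t\in\{0,\dots,N-1\}$, let $\mathcal B_t$ be the set of sensors with no delivery so far. If it is empty, use any fixed admissible pattern. Otherwise set
$$\chi_{ij}(t)=2\log(\lambda_{ij}^{tL}\ell_{ij}),\qquad u_{ij}\propto e^{\kappa\chi_{ij}(t)}\quad(i\in\mathcal B_t),$$
where $\kappa>0$ satisfies $e^{\kappa\bar\Delta^2/2}\le3/2$. Throughout the round use the policy in (3) for $(\mathcal B_t,u)$.

Sensor $i\in\mathcal B_t$ works on a coordinate that maximizes $u_{ij}$. Other sensors work on their first coordinate. At its turn, a sensor with view $v$ cuts its current interval in that coordinate into consecutive pieces with proportions $\beta_i(a\mid v)$. It takes the action whose piece contains its point. After the slot, this piece becomes the new interval.

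*Step 3: contraction.* Given the past patterns and channel outcomes, the points remain independent and uniform on their boxes. A pattern $\gamma$ therefore has probability $\prod_i\beta_i[\gamma]$, and it multiplies the working side of box $i$ by $\beta_i[\gamma]$.

Put $\Delta_{ij}=\chi_{ij}(t+1)-\chi_{ij}(t)$. Then $|\Delta_{ij}|\le\bar\Delta$, and $e^{\langle u,\Delta\rangle}$ is the product of $g(u)\prod_i\beta_i[\gamma]^{r_i}$ over the slots of the round. By (2) and (3),
$$\mathbb E\big[e^{\langle u,\Delta\rangle}1_{\{\mathcal B_{t+1}=\mathcal B_t\}}\mid\text{past}\big]\le\tfrac14.\tag{4}$$
Define
$$V_t=(4e^{\bar\Delta})^{|\mathcal B_t|}\Big(\sum_{i\in\mathcal B_t,\;j}e^{\kappa\chi_{ij}(t)}\Big)^{1/\kappa}.$$
Hoeffding's lemma gives $(\sum u_{ij}e^{\kappa\Delta_{ij}})^{1/\kappa}\le\frac32e^{\langle u,\Delta\rangle}$. Thus $V_{t+1}\le\frac32e^{\langle u,\Delta\rangle}V_t$ if $\mathcal B_{t+1}=\mathcal B_t$. Otherwise the prefactor drops and $V_{t+1}\le\frac38V_t$. With (4), we get $\mathbb EV_{t+1}\le\frac34\mathbb EV_t$. Since $Z^2\le V_N$, it follows that $\mathbb EZ^2\le V_0(3/4)^N$.

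*Step 4: arbitrary points.* Add to each $\zeta_i$ an independent public dither, uniform on $[-1,1]^{d_i}$. Run the procedure on the sums and shift the boxes back. With $d=\sum_id_i$, the joint density of the sums is at most $2^d$ times the uniform density of Step 2. Hence $c_0=2^dV_0$ suffices. ∎

We can now state the main result.

**Theorem 1.** *The network of Section II is stabilizable if and only if*
$$\Lambda(\mathcal B,u)<1\quad\text{for all nonempty }\mathcal B\subseteq\mathcal S\text{ and all }u\in\mathcal U(\mathcal B).\tag{5}$$
*If (5) fails, the total mean squared error tends to infinity under every schedule. If (5) holds, it suffices to send local estimates, and no sensor needs the packets of another.*

*Proof.* **Necessity.** Suppose $\Lambda(\mathcal B,u)\ge1$. For each $i$, average the $u_{ij}$ over indices $j$ with equal $\lambda_{ij}$. This preserves $g$ and does not increase $r_i$, so it does not decrease $\Lambda$. We may therefore assume that equal moduli of one process have equal weights.

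For $i\in\mathcal B$, let $t_{i1}>t_{i2}>\cdots$ be the distinct positive values of $u_{ij}$, followed by $0$. Let $b_{il}$ count the indices $j$ with $u_{ij}\ge t_{il}>0$. The real Jordan form gives a matrix $H_{il}$ of full row rank $b_{il}$ with $H_{il}A_i=B_{il}H_{il}$, where $B_{il}$ has exactly the corresponding eigenvalues. Put $w_{il}=b_{il}(t_{il}-t_{i,l+1})$. Telescoping gives
$$\sum_{i,l}w_{il}=1,\qquad\sum_l\frac{2w_{il}}{b_{il}}=r_i,\qquad\prod_{i,l}|\det B_{il}|^{2w_{il}/b_{il}}=g(u).\tag{6}$$
Fix a schedule and define
$$\Phi_k=\prod_{i,l}\mathsf N(H_{il}x_i(k)\mid\mathcal F_k)^{w_{il}},\qquad
\Phi_k^+=\prod_{i,l}\mathsf N(H_{il}x_i(k)\mid\mathcal F_{k+1})^{w_{il}}.$$

*Time update.* Let $c=\min_{i,l}\mathsf N(H_{il}\omega_i(k))>0$. The entropy power inequality gives
$$\mathsf N(H_{il}x_i(k+1)\mid\mathcal F_{k+1})\ge|\det B_{il}|^{2/b_{il}}\,\mathsf N(H_{il}x_i(k)\mid\mathcal F_{k+1})+c.$$
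A weighted geometric mean is superadditive, so (6) yields
$$\Phi_{k+1}\ge g(u)\Phi_k^++c.\tag{7}$$

*Independence.* Let $\Xi_i$ collect the states and measurements of process $i$ up to time $k$, and the private seed of its sensor. Given $\mathcal F_k$, the action $a_i(v)$ that sensor $i$ would take on view $v$ is a function of $\Xi_i$. Induction along the queue gives
$$\{\gamma(k)=\gamma\}=\bigcap_i\{a_i(v_i(\gamma))=\gamma_i\}.\tag{8}$$
The $\Xi_i$ are independent given $\mathcal F_k$, by induction on $k$. Indeed, conditioning on the product event (8) preserves independence. The channel outcome is then independent of the $\Xi_i$. Each delivered packet is a function of a single $\Xi_i$, and the new noises are independent.

The same argument shows that if $i\notin D(k)$, the law of $x_i(k)$ given $\mathcal F_{k+1}$ is its law given $\mathcal F_k$ and the $i$th event in (8).

*Slot update.* Let $k\ge1$ and condition on $\mathcal F_k$. Each $H_{il}x_i(k)$ has a bounded density, because it contains the independent noise $H_{il}\omega_i(k-1)$. Apply Lemma 3 to each $a_i(v)$ with the vectors $H_{il}x_i(k)$, using an empty family when $r_i=0$. Together with $q(k)$, the resulting vectors $\beta_i(\cdot\mid v)$ form a rule.

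The pattern $\gamma$ has probability $\prod_ip_i[\gamma]$. If it occurs and no packet from $\mathcal B$ is delivered, then $\Phi_k^+=\Phi_k\prod_i\phi_i[\gamma]$. In all other cases $\Phi_k^+\ge0$. With $W$ and $\mu$ from Lemma 2,
$$\begin{aligned}
\mathbb E[W(z(k+1))\Phi_k^+\mid\mathcal F_k]
&\ge\Phi_k\sum_{\gamma,z'}K_{\mathcal B}(z'\mid z(k),\gamma)W(z')\prod_i\beta_i[\gamma]^{1+r_i}\\
&\ge\mu W(z(k))\Phi_k.
\end{aligned}$$
Put $\Psi_k=\mathbb E[W(z(k))\Phi_k]$. Since $g(u)\mu\ge1$, (7) gives
$$\Psi_{k+1}\ge\Psi_k+c\,\mathbb EW(z(k+1)).$$
The chain is finite and irreducible and $W\ne0$, so $\Psi_k\to\infty$. Finally, $\Psi_k$ is at most a constant times
$$\sum_i\mathbb E\operatorname{Tr}\operatorname{Cov}(x_i(k)\mid\mathcal F_k)\le\sum_i\Big(\|A_i\|^2\,\mathbb E\|x_i(k-1)-\hat x_i(k-1)\|^2+\operatorname{Tr}Q_i\Big).$$
Hence the total error tends to infinity.

**Sufficiency.** It is enough to track each $\xi_i$ with some estimator. Choose a real basis in which $A_i$ is block diagonal and the eigenvalues of each block have one modulus. Blocks of modulus below $1$ can be estimated by zero, so we discard them and take $\xi_i\in\mathbb R^{d_i}$.

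With $L$ from Lemma 4, choose $\alpha>1$ with $\alpha^{2L}<4/3$, and put $\bar\rho=\alpha\rho_{\max}$. There is $c_1\ge1$ such that
$$|A_i^tx|_\infty\le c_1\max_j(\alpha\lambda_{ij})^t|x[j]|\qquad(t\ge0).\tag{9}$$
The constants $c_1,c_2,\dots$ will not depend on the integer $N$ chosen below.

*Frames.* Frame $f$ starts at slot $k_f$ and has length $\tau_f=k_{f+1}-k_f$, with $k_0=0$ and $k_{-1}=-1$. At time $k_f$, sensor $i$ knows
$$G_{i,f}=c_1\sum_{l=1}^{\tau_{f-1}}\bar\rho^{-l}|\delta_i(k_{f-1}+l)|_\infty.$$
We maintain a public number $Y_f\ge0$ and vectors $\bar x_{i,f}$, known to sensor $i$ and the estimator, such that
$$|\xi_i(k_f)-\bar x_{i,f}|_\infty\le Y_f+\bar\rho^{\tau_{f-1}}G_{i,f}.\tag{10}$$
Initially $Y_0=0$ and $\bar x_{i,0}=0$. A transmitting sensor sends its current local estimate. A frame has three parts.

1. *Header.* Each sensor in turn heads the queue and signals $\lfloor G_{i,f}\rfloor+1$ in unary with two admissible actions. This takes $\eta_f=\sum_i(\lfloor G_{i,f}\rfloor+1)$ slots. Put $\varrho_f=Y_f+\bar\rho^{\tau_{f-1}}\eta_f$.
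2. *Refinement.* Run the procedure of Lemma 4 on $\zeta_i=(\xi_i(k_f)-\bar x_{i,f})/\varrho_f$. Let $\hat\zeta_i$ be the centers of the final boxes, and let $Z_f$ be the resulting value of $Z$.
3. *Tail.* Spend $e_f$ further slots. For this theorem $e_f=0$. For use in Section V, we allow identically distributed $e_f$, independent of the processes and of the past, with $\mathbb E\bar\rho^{2e_f}<\infty$.

If sensor $i$ had a delivery at a slot $k'$ of the refinement, set $\bar x_{i,f+1}=A_i^{k_{f+1}-k'}\xi_i(k')$. Otherwise set $\bar x_{i,f+1}=A_i^{\tau_f}(\bar x_{i,f}+\varrho_f\hat\zeta_i)$. In both cases the new innovations contribute at most $\bar\rho^{\tau_f}G_{i,f+1}$ to the error. By (9), the bound (10) holds for $f+1$ with
$$Y_{f+1}=c_1\alpha^{NL}\bar\rho^{\eta_f+e_f}\varrho_fZ_f.$$

*Moments.* Let $\mathcal G_f$ be generated by the innovations up to time $k_f$ and by the patterns, dithers and channel outcomes through frame $f$. It determines $\tau_f$ and $Y_{f+1}$. No action in frame $f$ uses an innovation later than $k_f$. Given $\mathcal G_f$, the later innovations are therefore still independent zero-mean Gaussian vectors with bounded covariances.

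Extend the sums defining $G_{i,f}$ to infinity and apply Jensen's inequality with weights proportional to $\bar\rho^{-l}$. Every exponential moment of $\eta_f$ given $\mathcal G_{f-1}$ is then bounded, uniformly in $f$ and $N$. Consequently,
$$\mathbb E\big[\bar\rho^{2(\eta_f+e_f)}\varrho_f^2\big]\le c_2\,\mathbb E\big[Y_f^2+\bar\rho^{2\tau_{f-1}}\big],\qquad\mathbb E\bar\rho^{2\tau_f}\le c_2\bar\rho^{2NL}.\tag{11}$$
Applying Lemma 4 conditionally at the start of the refinement gives
$$\mathbb EY_{f+1}^2\le c_0c_1^2c_2\big(\tfrac34\alpha^{2L}\big)^N\,\mathbb E\big[Y_f^2+\bar\rho^{2\tau_{f-1}}\big].$$
Fix $N$ so that the coefficient is at most $1/2$. Then $\sup_f\mathbb EY_f^2<\infty$.

During frame $f$, estimate $\xi_i(k)$ by $A_i^{k-k_f}\bar x_{i,f}$. The error in the maximum norm is at most $\bar\rho^{k-k_f}(c_1\varrho_f+\eta_{f+1})$. The squared errors of the frame thus sum to at most $c_3\bar\rho^{2\tau_f}(\varrho_f^2+\eta_{f+1}^2)$. By (11) and the conditional bound on $\eta_{f+1}$, this has expectation bounded uniformly in $f$. The first $T$ frames cover the first $T$ slots, so $J<\infty$. ∎

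## IV. Parameter Design

In this section sensing is complete. The minimization over rules can then be carried out explicitly.

### A. Optimal Priority Queue

For a nonnegative function $F$ on patterns, define the mixed norm $\|F\|_{q,r}$ by eliminating the coordinates from the back of the queue to the front. Coordinate $\gamma_i$ is eliminated by
$$F\mapsto\Big(\sum_{\gamma_i}F^{1/r_i}\Big)^{r_i},$$
read as a maximum when $r_i=0$. (For $r_i>1$ this is only a quasi-norm.) Call $q$ *sorted* if $r_i$ is nonincreasing along it.

**Theorem 2.** *Suppose sensing is complete, and fix $\mathcal B$ and $u$.*

*(i) Let $f>0$ on $\Gamma$. Put $F=1/f$ on $\Gamma$ and $F=0$ elsewhere. For each queue,*
$$\min_\beta\sum_{\gamma\in\Gamma}f(\gamma)\prod_i\beta_i[\gamma]^{1+r_i}=\frac1{\|F\|_{q,r}}.\tag{12}$$

*(ii) A sorted queue minimizes (12). The minimum in (2) is attained with the same sorted queue in every channel state.*

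*(iii) Suppose also that the losses are memoryless. If $K_{\mathcal B}$ vanishes somewhere on $\Gamma$, then $\Lambda(\mathcal B,u)=0$. Otherwise, for sorted $q$,*
$$\Lambda(\mathcal B,u)=\frac{g(u)}{\|1_\Gamma/K_{\mathcal B}\|_{q,r}},$$
*and $-\log\Lambda(\mathcal B,\cdot)$ is convex on $\mathcal U(\mathcal B)$.*

*Proof.* (i) For positive numbers $F_a$ and $r>0$, Hölder's inequality gives
$$\min_\beta\sum_a\frac{\beta_a^{1+r}}{F_a}=\Big(\sum_aF_a^{1/r}\Big)^{-r},\qquad\text{attained at }\beta_a\propto F_a^{1/r}.\tag{13}$$
For $r=0$ the minimum is $1/\max_aF_a$. Each sensor chooses its vector separately for every sequence of preceding actions. Applying (13) from the back of the queue to the front proves (12) and gives the optimal probabilities.

(ii) For $0<p\le p'\le\infty$ and a nonnegative array $F(a,b)$, Minkowski's inequality in $\ell^{p'/p}$ gives
$$\big\|\,\|F\|_{\ell^p(a)}\big\|_{\ell^{p'}(b)}\le\big\|\,\|F\|_{\ell^{p'}(b)}\big\|_{\ell^p(a)}.$$
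Elimination is monotone. So exchanging two neighbors to put the larger $r_i$ first does not decrease the mixed norm. Repeated exchanges show that a sorted queue is optimal for every $f>0$, and by continuity for every $f\ge0$.

Now take any policy $\pi$ and any $\mu'>\rho(M_\pi)$. The positive vector $W=\sum_{t\ge0}(M_\pi/\mu')^t\mathbf 1$ satisfies $M_\pi W\le\mu'W$. In each state $z$, replace the rule by the best one with the sorted queue for $f(\gamma)=\sum_{z'}K_{\mathcal B}(z'\mid z,\gamma)W(z')$. The new policy satisfies $M_{\pi'}W\le\mu'W$, so $\rho(M_{\pi'})\le\mu'$. Let $\mu'\downarrow\rho(M_\pi)$ and use compactness.

(iii) If $K_{\mathcal B}(\gamma)=0$, use the rule that always produces $\gamma$. Otherwise the formula follows from (i) and (ii). The map $(r,y)\mapsto r\log\sum_ae^{y_a/r}$ is the perspective of a convex function, hence convex, and it is nondecreasing in all its arguments. Therefore $\max_q\log\|F\|_{q,r}$ is convex and nondecreasing in $r$. Each $r_i$ is convex in $u$, and $\log g$ is linear. ∎

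**Remark 1.** In Lemma 4, cover separately each closed part of the simplex on which a given queue is sorted. The stabilizing schedule then has a simple priority rule. In each round, sensors still awaiting a delivery are ordered by their longest predicted side $\max_j\lambda_{ij}^{tL}\ell_{ij}$, and the others go last. This rule is the same for all dimensions and loss statistics. It is a counterpart, for stability, of the one-step sorting rule given under an equal-rank assumption in [1, Theorem 4].

### B. Explicit Stability Regions

Let the losses be memoryless. We first show that the boundary of the predictor's limit is always stabilizable.

**Corollary 1.** *Suppose sensing is complete and $0<\varepsilon(\{i\})\rho(A_i)^2\le1$ for every $i$. Then the network is stabilizable, and it remains so after a sufficiently small increase of the moduli $\lambda_{ij}$.*

*Proof.* Given $(\mathcal B,u)$, choose $i$ with the largest $\rho(A_i)$ among those with $r_i>0$, and write $\varepsilon=\varepsilon(\{i\})$. Then $g(u)\le1/\varepsilon$. Put $i$ first, and let it select between a pattern attaining $\varepsilon$ and a pattern in which its action differs. The other sensors follow deterministically. By (13),
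$$\Lambda\le g(u)(\varepsilon^{-1/r_i}+1)^{-r_i}<1.$$
The last claim follows from the continuity of $\Lambda$ and the compactness of the simplices. ∎

For a matrix $A$ with eigenvalue moduli $\lambda_1\ge\lambda_2\ge\cdots$ and real $s\ge1$, put
$$\varphi_s(A)=\lambda_1\cdots\lambda_{\lfloor s\rfloor}\,\lambda_{\lceil s\rceil}^{\,s-\lfloor s\rfloor}.$$
This is the eigenvalue analogue of Falconer's singular value function [15].

**Corollary 2.** *Let two sensors use the protocol of [1], with memoryless loss probabilities $\varepsilon_1,\varepsilon_2\in(0,1]$. The network is stabilizable if and only if*
$$\begin{aligned}
\varphi_s(A_i)&<1+\varepsilon_i^{-s/2}&&(1\le s\le d_i,\ i=1,2),\\
\varphi_s(\operatorname{diag}(A_1,A_2))&<\varepsilon_1^{-s/2}+\varepsilon_2^{-s/2}&&(1\le s\le d_1+d_2).
\end{aligned}$$

*Proof.* Write $\max_{i,j}u_{ij}=1/s$. Only the head of the queue has a choice, and in a sorted queue its exponent is $r=2/s$. The mixed norms for $\mathcal B=\{i\}$ and $\mathcal B=\{1,2\}$ are therefore the right-hand sides raised to the power $2/s$. For fixed $s$, the growth $g(u)$ is largest when weights $1/s$ are placed on the largest moduli in turn. It then equals $\varphi_s^{2/s}$. ∎

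**Corollary 3.** *Consider $n$ scalar processes with $|A_i|=\lambda\ge1$, complete sensing and binary actions. Suppose any set of at most $P\ge1$ sensors may transmit, and packets are lost independently with probability $\varepsilon\in(0,1]$. The network is stabilizable if and only if*
$$\lambda^s<\sum_{j=0}^{P}\binom sj\varepsilon^{-js/2}\qquad(s=1,\dots,n).$$

*Proof.* Let $|\mathcal B|=s$. By symmetry and Theorem 2(iii), $\Lambda$ is largest at the uniform $u$. There $g=\lambda^2$ and $r_i=2/s$ on $\mathcal B$. After the sensors outside $\mathcal B$ are eliminated, a pattern with $j\le P$ transmitters in $\mathcal B$ has value $\varepsilon^{-j}$. The remaining mixed norm is the ordinary $\ell^{s/2}$ norm. ∎

## V. Estimation Without Carrier Sensing at the Estimator

Suppose now that the estimator sees only the common seed and the delivered packets, which it acknowledges. It cannot distinguish a lost packet from silence. The sensors still learn the whole pattern by the end of each slot, as in a single collision domain, and they compute the queue themselves. They may report what they heard in their packets.

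**Theorem 3.** *With memoryless losses, this network is stabilizable if and only if (5) holds and*
$$\varepsilon(\mathcal S)\rho_{\max}^2<1.\tag{14}$$

*Proof.* The estimator knows less than in Theorem 1, so (5) is necessary. It observes nothing between deliveries, so Lemma 1 with $\mathcal B=\mathcal S$ gives (14).

Conversely, use the schedule of Theorem 1 with $\alpha$ so close to $1$ that $\varepsilon(\mathcal S)\bar\rho^2<1$. The sensors can run it from the patterns and acknowledgments. In the tail of each frame, they repeat a pattern attaining $\varepsilon(\mathcal S)$ until some packet is delivered. Every tail packet carries the list of patterns of the frame.

The tail length is geometric and independent of the processes and of the past, and $\mathbb E\bar\rho^{2e_f}<\infty$. When the tail ends, the estimator can compute $k_{f+1}$, $Y_{f+1}$ and every $\bar x_{i,f+1}$. It needs nothing else during the next frame, so the bounds in the proof of Theorem 1 apply. ∎

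On a single channel with loss probabilities $\varepsilon_i$, we have $\varepsilon(\mathcal S)=\min_i\varepsilon_i$. Condition (14) thus involves only the best link. A sensor with a good link can report the contention decisions of a sensor with a bad one, without decoding any of its packets.

## VI. Example

We add memoryless losses to the example of [1], in which
$$A_1=\begin{bmatrix}2&1\\0&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1.1&1\\0&1\end{bmatrix},$$
and exactly one sensor transmits in each slot.

First let $\varepsilon_1=\varepsilon_2=\varepsilon$. The individual conditions of Corollary 2 hold for every $\varepsilon<1$. For $1\le s\le2$ the joint condition reads $2(1.1)^{s-1}<2\varepsilon^{-s/2}$, and for $2\le s\le4$ it reads $2.2<2\varepsilon^{-s/2}$. It is tightest at $s=2$. This gives the following exact values.

| Schedule and estimator | Critical $\varepsilon$ |
|---|---|
| Time-based schedule [8] | $1/4$ |
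| Any trigger with the predictor (1) | $1/4$ |
| Event-based, estimator without carrier sensing | $1/4$ |
| Event-based, estimator with carrier sensing | $10/11$ |

Unequal links give a gain even without carrier sensing at the estimator. The predictor requires $\varepsilon_1<1/4$ and $\varepsilon_2<1/1.21$. By Theorem 3 and Corollary 2, the exact region is
$$\min(\varepsilon_1,\varepsilon_2)<\tfrac14,\qquad\varepsilon_1<1.$$
For instance, the faster process can be tracked when its sensor loses $99\%$ of its packets and the other sensor loses $20\%$.

Finally, take $P=1$ and $\varepsilon=1/4$ in Corollary 3. The critical $\lambda$ is $3$ for $n\le2$, about $2.92$ for $n=3$, and about $2.52$ for $n=10$. The time-based limit is $2$ for every $n$. The event-based limit depends on $n$ because the processes share the information carried by contention.

## VII. Conclusion

We have determined when event-based scheduling through a carrier-sensing queue can stabilize the estimation of multiple processes over lossy channels. The condition compares the growth of every group of processes in outage with the information that their contention decisions can convey. Under complete sensing it is optimized by a sorted queue. The results rely on error-free sensing and feedback, and they concern only the finiteness of the cost. Sensing errors, and the best cost inside the stability region, remain open.
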